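# Ruling Out Feedback in Semi-parametric Network Discovery Can Take $N^{\Theta(N)}$ Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The network model of Dezfouli, Bonilla and Nock allows directed cycles and comes with guarantees of numerical stability. We show that these cannot be strengthened to polynomial guarantees on sample size. We take the kernel and the two positive noise variances as known, and consider weight matrices of spectral norm at most $1/2$. For every $k$ we construct a well-conditioned acyclic network of bounded degree on $N=8k$ nodes. For small $\varepsilon$ and any kernel, it takes at least $c(ck/\varepsilon)^{4k}$ time points to distinguish it from a network containing a two-cycle of strength $\varepsilon$. Under a kernel condition met by the squared exponential on a grid of fixed spacing, we match this bound up to a constant factor in the exponent. The worst-case cost is thus $(N/\varepsilon)^{\Theta(N)}$, whereas it is polynomial if acyclicity is assumed. Under the same condition, the exponent of $1/\varepsilon$ at a fixed acyclic network is at most $\max(2,4\nu)$, where $\nu$ is the size of the second largest Jordan block of its weight matrix. Our examples attain this bound for every $\nu\ge1$.

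## 1 Introduction

Many methods for inferring a directed network from measurements at its nodes exclude feedback in advance. This is hard to justify for gene regulation, brain activity or prices. One would prefer to fit a model that allows cycles, and let the data say whether there are any.

Dezfouli et al. (2017) proposed such a model, LATNET. Each node carries its own Gaussian process trend and receives noisy, weighted signals from the other nodes. They proved that the model is almost surely well defined, and that its covariance is well conditioned with high probability when the weights are small. They present these results as relaxing the usual requirements for both numerical stability and identifiability. We ask how much data is needed to make use of this identifiability.

**Main contribution.** We construct acyclic networks whose observations have almost the same law as those of a network with a two-cycle. The cycle can have weights within a constant factor of the largest weight in the network. Even so, $N^{\Omega(N)}$ time points are needed to tell the two apart. Both networks can be placed inside the regime of the stability theorem of Dezfouli et al. The bound holds for every kernel and every inference procedure.

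**Tightness.** Under a mild condition on the kernel, $N^{O(N)}$ time points suffice at fixed accuracy. Polynomially many suffice if the competing networks must also be acyclic. The cost is therefore due to allowing cycles.

**Exact rates.** Under the same condition, we bound the rate at each acyclic network in terms of its second largest Jordan block. The bound is exact for our examples, where $T$ time points give a resolution of order $T^{-2/N}$. If competitors may have self-loops, it is exact at every acyclic network of norm below $1/2$.

§2 specifies the model and the task, and §3 reduces the task to a matrix problem. §4 states the results, §5 discusses related work, and §6 concludes. An appendix (§7) contains the proofs.

## 2 Model Specification

Let $B=A\odot W$ be the entrywise product of the adjacency and weight matrices. Thus $B_{ij}$ is the weight of the arc $j\to i$, and $B_{ii}=0$. The vector $y(t)\in\mathbb R^N$ is observed at $T$ times, where
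$$f(t)=z(t)+B\,[f(t)+\xi_f(t)],\qquad y(t)=f(t)+\xi_y(t).$$
The coordinates of $z$ are independent centred Gaussian processes with a common $T\times T$ kernel matrix $K_t$. The terms $\xi_f,\xi_y$ are independent Gaussian white noises of variances $\sigma_f^2,\sigma_y^2>0$. Put
$$G=(I-B)^{-1},\qquad H=G-I=GB,\qquad K_f=GG^\top,\qquad E=HH^\top .$$
The law $\mathbb P_B$ of the data is the centred Gaussian with covariance
$$\Sigma_y=K_f\otimes K_t+(\sigma_f^2E+\sigma_y^2I)\otimes I, \tag{1}$$
which is the marginal likelihood of Dezfouli et al. (2017, §3). We take $K_t,\sigma_f,\sigma_y$ as known.

### 2.1 Networks and Kernels

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Let $\mathcal N_N$ be the set of real $N\times N$ matrices with zero diagonal and norm at most $1/2$. Let $\mathcal A_N$ be its acyclic members.

For $B\in\mathcal A_N$, the *depth* $h$ is the largest number of nodes on a directed path, so $B^h=0$. We write $\nu(B)$ for the size of the second largest Jordan block of $B$, counting repetitions, with $\nu(B)=0$ if there is only one block. For generic weights on a given acyclic graph, $h+\nu(B)$ is the largest number of nodes covered by at most two disjoint directed paths (Gansner, 1981).

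Our lower bounds hold for every kernel. Our upper bounds on sample size use the following condition.

**(K)** There are constants $s_{\max},v>0$ such that, for all $T\ge2$, the eigenvalues $s_1,\dots,s_T$ of $K_t$ and their mean $\bar s$ satisfy
$$\max_t s_t\le s_{\max},\qquad \frac1T\sum_t(s_t-\bar s)^2\ge v.$$

The squared exponential kernel at times $1,\dots,T$ satisfies (K). Its row sums are bounded, and the variance above equals $T^{-1}\sum_{i\ne j}(K_t)_{ij}^2$, which is at least the square of the lag-one covariance.

### 2.2 Inference Task

A test *separates* two sets of networks if its error probability is at most $1/4$ at every member of either set. We study two sample sizes.

- $T_N(\varepsilon)$ is the least $T$ at which some test separates $\mathcal A_N$ from the members of $\mathcal N_N$ at distance at least $\varepsilon$ from $\mathcal A_N$.
- $T_B(\varepsilon)$ is the least $T$ at which some test separates $\{B\}$ from $\{B'\in\mathcal N_N:\|B'-B\|\ge\varepsilon\}$.

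The first is the cost of ruling out feedback. The second limits uncertainty quantification. Suppose a confidence or credible set has coverage $3/4$ throughout $\mathcal N_N$, and under $\mathbb P_B$ lies in the open $\varepsilon$-ball around $B$ with probability $3/4$. It then provides a separating test, so $T\ge T_B(\varepsilon)$.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute in statements about matrices. In statistical statements they may depend on $\sigma_f,\sigma_y$, and in upper bounds also on $s_{\max},v$.

## 3 What the Marginal Likelihood Determines

By (1), the data depend on the network only through $K_f$ and $E$. Using primes for quantities attached to $B'$, define
$$\delta(B,B')=\|K_f'-K_f\|_F+\|E'-E\|_F .$$

**Lemma 1.** *For real matrices of norm at most $1/2$, the following hold.*

*(a) For any kernel, $\mathrm{TV}(\mathbb P_B,\mathbb P_{B'})\le C\sqrt T\,\delta(B,B')$. Separating $B$ from $B'$ therefore requires $T\ge c\,\delta(B,B')^{-2}$.*

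*(b) Under (K), two sets at $\delta$-distance at least $d\in(0,1]$ can be separated once $T\ge CN^2/d^2$.*

(Proof in §7.1.) The identity
$$K_f-E=G+G^\top-I \tag{2}$$
shows that the data reveal $GG^\top$ and the symmetric part of $G$. The remaining ambiguity is a skew-symmetric matrix $X$. Replacing $G$ by $G+X$ changes both $K_f$ and $E$ by
$$\mathcal R(G,X)=(G+X)(G+X)^\top-GG^\top .$$

A hard example needs a large $X$ with a tiny residual $\mathcal R(G,X)$. It must also keep the diagonal of the new weight matrix at zero. We obtain $X$ from a Riccati equation. We then embed it in a larger acyclic network, designed so that the diagonal constraints hold identically.

## 4 Statistical Stability

We begin with the construction.

**Theorem 2.** *There are absolute constants $w_0,C>0$ with the following property. For every $k\ge1$ and $0<w\le w_0$, there is an acyclic network $B$ on $8k$ nodes with in- and out-degrees at most $C$, with $\|B\|\le Cw$, and with $\nu(B)=k$. For every $0<\varepsilon\le w/1200$, there is $B'\in\mathcal N_{8k}$ such that:*

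*(i) $\|B'-B\|\le72\varepsilon$ and $\|B\|,\|B'\|\le1/5$;*

*(ii) some pair of nodes $a\ne b$ has $B_{ab}=B_{ba}=0$ and $|B'_{ab}|=|B'_{ba}|\ge\varepsilon$;*

*(iii) $\displaystyle\delta(B,B')\le C\Big(\frac{12\,\varepsilon}{kw}\Big)^{2k}$.*

(Proof in §7.3.) By (ii), $B'$ is at distance at least $\varepsilon$ from every acyclic network.

Neither network causes numerical difficulty. By (i), both have $\frac12I\preceq K_f\preceq2I$ and $E\preceq I$. Hence the spectrum of $\Sigma_y$ lies in the interval given by Theorem 3 of Dezfouli et al. (2017).

The moment hypothesis of that theorem can also be met. When all arc probabilities equal one, it asks that the mean squared weight in each row and column be at most $1/(200N^2)$. This holds for sufficiently concentrated Gaussian weights centred at $B$ or $B'$, if $w$ is a small multiple of $N^{-1/2}$. Such a rescaling costs nothing, because (iii) depends on $\varepsilon$ and $w$ only through their ratio.

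The next result limits how much worse an example could be.

**Theorem 3.** *Let $B\in\mathcal A_N$ have depth $h$, and put $m=\max(1,2\nu(B))$. For every real $B'$ with $\|B'\|\le1/2$:*

*(a) $\delta(B,B')\ge\big(\|B'-B\|/(7h)\big)^{2h}$;*

*(b) $\delta(B,B')\ge c_B\|B'-B\|^{m}$, where $c_B>0$ depends only on $B$;*

*(c) if $B'\in\mathcal A_N$, then $\delta(B,B')\ge c\,\|B'-B\|^2/N^2$.*

(Proof in §7.4.) In particular, an acyclic network is identifiable among all members of $\mathcal N_N$. Together, the two theorems give the cost of identifying it.

**Corollary 4.** *Assume (K), which is needed only for the upper bounds. There is an absolute $\varepsilon_0>0$ such that the following hold for $N\ge8$ and $0<\varepsilon\le\varepsilon_0$.*

*(a) Both $T_N(\varepsilon)$ and $\sup_{B\in\mathcal A_N}T_B(\varepsilon)$ lie between*
$$c\,(cN/\varepsilon)^{4\lfloor N/8\rfloor}\qquad\text{and}\qquad CN^2\,(7N/\varepsilon)^{4N}.$$

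*(b) Any $B\in\mathcal A_N$ can be separated from the members of $\mathcal A_N$ at distance at least $\varepsilon$ using $CN^6/\varepsilon^4$ time points.*

*(c) For fixed $B\in\mathcal A_N$, $T_B(\varepsilon)=O(\varepsilon^{-\max(2,4\nu(B))})$ as $\varepsilon\to0$. For the networks of Theorem 2, $T_B(\varepsilon)=\Theta(\varepsilon^{-4k})$. The implied constants here depend on $B$.*

(Proof in §7.5.) The bound in terms of $\nu$ is thus sharp for each $\nu\ge1$. At a particular network of norm below $1/2$, only the ban on self-loops can improve it.

**Theorem 5.** *Assume (K), and define $T_B^\circ(\varepsilon)$ like $T_B(\varepsilon)$, but allow $B'$ to have a nonzero diagonal. For every acyclic $B$ with $\|B\|<1/2$,*
$$T_B^\circ(\varepsilon)=\Theta\big(\varepsilon^{-\max(2,4\nu(B))}\big)\quad\text{as }\varepsilon\to0,$$
*with constants depending on $B$.*

(Proof in §7.6.)

## 5 Related Work

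The model and its numerical analysis are due to Dezfouli et al. (2017). The conference version (Dezfouli et al., 2018) also treats model stability and robustness. We know of no published bound on its sample complexity.

The nearest classical model is the linear Gaussian model with equal error variances. Within the acyclic class it is identifiable (Peters and Bühlmann, 2014). For in-degree $q$, with conditioning and minimum weight fixed, order $q\log(N/q)$ samples are necessary and sufficient (Gao et al., 2022). Theorem 3(c) is a variant of this known phenomenon, included for comparison.

With cycles, Drton et al. (2023) give conditions for generic identifiability under equal variances, and Hütter and Rigollet (2019) obtain rates using interventions. For non-Gaussian cyclic models, Oh et al. (2026) prove lower bounds for recovering the strongly connected components and the arcs between them. Their structural bound is at most linear in $N$, and their two-node example costs order $\varepsilon^{-2}$ samples for a cycle of strength $\varepsilon$. These results concern different models. Our bound is superexponential in $N$ and comes from a single pair of networks.

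By (2), our problem is to recover a real factor of the matrix polynomial $(G-xI)(G-xI)^\top$. Hanselka and Sinn (2019) study the existence of such factorizations, and Gift and Woerdeman (2024) construct them from skew-symmetric solutions of Riccati equations. Fractional-power sensitivity of quadratic matrix equations is classical (Ran and Rodman, 1997). The case $\nu=0$ of Theorem 3(b) is locally a consequence of a theorem of Taussky and Zassenhaus (1959). Lemma 6 adapts the Butterworth pole pattern and the logarithmic integral formula of optimal filtering (see Kwakernaak and Sivan, 1972, for background). Our additions are the embedding into sparse networks without self-loops, the estimates uniform in dimension, and the role of the second Jordan block.

## 6 Conclusion & Discussion

In this model a network can be sparse, well conditioned and identifiable, and still need $N^{\Omega(N)}$ observations before feedback is excluded. A polynomial guarantee must assume more than the numerical stability theory does.

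Three limitations remain. The exponent in Corollary 4(a) is determined only up to a constant factor. Without self-loops, we find the exact rate for our examples but only an upper bound at a general acyclic network. Finally, the competitor $B'$ is finely tuned and is not claimed to be sparse. The lower bound therefore does not address sparse competitors or error averaged over a prior.

## 7 Appendix: Proofs

If $\|B\|\le1/2$, then $\|G\|\le2$, $\|H\|\le1$ and $K_f\succeq\frac49I$. For two such matrices, the identity $B'-B=(I-B)(G'-G)(I-B')$ gives
$$\tfrac14\|G'-G\|\le\|B'-B\|\le\tfrac94\|G'-G\|. \tag{3}$$

### 7.1 Proof of Lemma 1

Rotating the time index by the eigenvectors of $K_t$ turns the data into independent vectors $\tilde y_t\sim\mathcal N(0,C_t)$, where $C_t=s_tK_f+\sigma_f^2E+\sigma_y^2I$.

(a) Since $C_t\succeq(\frac49s_t+\sigma_y^2)I$,
$$\|C_t^{-1/2}(C_t'-C_t)C_t^{-1/2}\|_F\le\alpha:=(9/4+\sigma_f^2/\sigma_y^2)\,\delta .$$
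If $\alpha\le1/2$, the inequality $x-\log(1+x)\le x^2$ for $|x|\le1/2$ gives $\mathrm{KL}(\mathbb P_{B'}\|\mathbb P_B)\le T\alpha^2/2$. Pinsker's inequality then gives $\mathrm{TV}\le2\alpha\sqrt T$, a bound that is trivial if $\alpha>1/2$. A separating test requires $\mathrm{TV}\ge1/2$.

(b) Put $a_t=(s_t-\bar s)/\sum_u(s_u-\bar s)^2$, so that $\sum_t a_t^2\le1/(vT)$. The estimators
$$\hat K=\sum_ta_t\tilde y_t\tilde y_t^\top,\qquad \hat E=\sigma_f^{-2}\Big(\frac1T\sum_t\tilde y_t\tilde y_t^\top-\bar s\hat K-\sigma_y^2I\Big)$$
are unbiased for $K_f$ and $E$, and each entry has variance at most $C/T$. If $T\ge CN^2/d^2$, their total Frobenius error is below $d/2$ with probability at least $3/4$. The test chooses the set closer to $(\hat K,\hat E)$. ∎

### 7.2 Helper Facts

**Coefficient bound.** A real polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ has $j$-th coefficient at most $n^j/j!$ in absolute value (V. A. Markov; see Milovanović et al., 1994). Let $U(\zeta)=\sum_{j\le n}U_j\zeta^j$ be a complex matrix polynomial. Applying the bound to $\operatorname{Re}(p^*U(R\zeta)q)$ for unit vectors $p,q$ gives
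$$\|U_j\|\le\frac{(n/R)^j}{j!}\max_{-R\le\zeta\le R}\|U(\zeta)\|. \tag{4}$$

**Riccati equation.** Let $Z\in\mathbb C^{k\times k}$ and $b\in\mathbb C^k$, and suppose $b,Zb,\dots,Z^{k-1}b$ span $\mathbb C^k$. Then
$$ZY+YZ^*-Y^2+bb^*=0 \tag{5}$$
has a Hermitian positive definite solution $Y$ for which all eigenvalues of $Z-Y$ have negative real part (Lancaster and Rodman, 1995).

**Invariant subspaces.** If $P^\top P=I$ and $GP=PG_0$, expanding the product gives
$$\mathcal R(G,PX_0P^\top)=P\,\mathcal R(G_0,X_0)\,P^\top. \tag{6}$$

### 7.3 Proof of Theorem 2

Assume $w\le1/2$. Let $S$ be the $k\times k$ matrix with ones in positions $(j,j+1)$ and zeros elsewhere. Split it as $S=S_1+S_2$ according to whether $j$ is odd or even, so that $S_1^2=S_2^2=0$. Define
$$J=(I+wS_1)(I+wS_2)-I=w(I+wS_1)S .$$
Then $J$ has nonnegative entries, $J^k=0$ and $J^{k-1}e_k=w^{k-1}e_1$. Both $I+J$ and its inverse $(I-wS_2)(I-wS_1)$ are unit upper triangular with at most two nonzero superdiagonals.

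#### 7.3.1 A large perturbation with a small residual

**Lemma 6.** *Let $0<\theta\le w/100$, $\eta=\theta/k$ and $\tau=\eta^k/w^{k-1}$. There is a Hermitian $Y$ with $\|Y\|\le3\theta$, $Y_{11}\ge\theta/4$ and*
$$i(YJ^\top-JY)+Y^2=\tau^2e_ke_k^\top. \tag{7}$$

**Proof.** Take $Z=iJ$ and $b=\tau e_k$ in (5). This gives (7), and the eigenvalues $\mu_1,\dots,\mu_k$ of $J+iY$ have positive imaginary parts. Define
$$U(\zeta)=(I-\zeta J)^{-1}\big(I-\zeta(J+iY)\big)=I-i\sum_{j=1}^k\zeta^jJ^{j-1}Y,\qquad r(x)=(xI-J)^{-1}e_k .$$
For real $x\ne0$, (7) implies
$$U(1/x)\,U(1/x)^*=I+\tau^2r(x)r(x)^\top. \tag{8}$$

*Step 1: bounds on $r$.* Let $x>0$. Then $r_k=1/x$, and for $j<k$,
$$xr_j=wr_{j+1}+J_{j,j+2}\,r_{j+2}.$$
Here $J_{j,j+2}\in\{0,w^2\}$, and the last term is absent if $j=k-1$. All $r_j$ are positive, so
$$wr_{j+1}\le xr_j\le w(1+x)\,r_{j+1}.$$
The left inequality gives
$$\tau\|r(x)\|\ge\tau r_1\ge(\eta/x)^k. \tag{9}$$
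At $x=\eta$ the two inequalities give $\tau r_1\le e^\theta$ and $r_{j+1}\le r_j/100$. Hence $\tau\|r(\eta)\|\le2$. The expansion $r(x)=\sum_jx^{-j-1}J^je_k$ has nonnegative coefficients, so $\tau\|r(x)\|\le2$ for all real $|x|\ge\eta$.

*Step 2: the trace of $Y$ is large.* Taking determinants in (8) gives
$$\prod_j|1-\mu_j/x|^2=1+\tau^2\|r(x)\|^2.$$
We use the elementary integral
$$\lim_{R\to\infty}\int_{-R}^R\log|1-\mu/x|^2\,dx=2\pi|\operatorname{Im}\mu|.$$
Since $\sum_j\operatorname{Im}\mu_j=\operatorname{tr}Y$, (9) yields
$$2\pi\operatorname{tr}Y=\int_{\mathbb R}\log\big(1+\tau^2\|r(x)\|^2\big)\,dx\ge\int_0^\eta2k\log(\eta/x)\,dx=2\theta .$$

*Step 3: the trace is concentrated in $Y_{11}$.* By (8) and Step 1, $\|U(\zeta)\|\le3$ on $[-1/\eta,1/\eta]$. Then (4) gives
$$\|J^{j-1}Y\|\le3\theta^j/j!,$$
and in particular $\|Y\|\le3\theta$.

Let $\Pi_j$ project onto coordinates $j,\dots,k$. By triangularity, for every vector $u$,
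$$\|\Pi_jJu\|=w\|\Pi_j(I+wS_1)\Pi_jSu\|\ge\tfrac w2\|\Pi_{j+1}u\|.$$
Iterating gives $Y_{jj}\le\|\Pi_jY\|\le(2/w)^{j-1}\|J^{j-1}Y\|$. Since $2\theta/w\le1/50$,
$$Y_{11}\ge\frac\theta\pi-3\theta\sum_{j\ge2}\frac{50^{1-j}}{j!}\ge\frac\theta\pi-\frac{3\theta}{50}\ge\frac\theta4 .\qquad∎$$

To pass to real matrices, put $n=2k$ and
$$G_0=(I+J)\oplus(I+J),\qquad X_0=\begin{pmatrix}-\operatorname{Im}Y&-\operatorname{Re}Y\\ \operatorname{Re}Y&-\operatorname{Im}Y\end{pmatrix}.$$
These represent $I+J$ and $iY$ on $\mathbb C^k=\mathbb R^n$. The matrix $X_0$ is skew-symmetric, and Lemma 6 gives
$$\|X_0\|\le3\theta,\qquad (X_0)_{k+1,1}\ge\theta/4,\qquad\|\mathcal R(G_0,X_0)\|_F=\sqrt2\,\tau^2. \tag{10}$$

#### 7.3.2 An embedding that removes self-loops

The matrix $I-(G_0+X_0)^{-1}$ need not have zero diagonal. The next lemma embeds $G_0$ so that the precision matrix acts diagonally on the embedded subspace. The embedding does not depend on $\theta$.

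**Lemma 7.** *There are an acyclic $B$ on $4n$ nodes, a $4n\times n$ matrix $P$ and a diagonal matrix $\Gamma$ such that, with $M=I-B$,*
$$P^\top P=I,\qquad M^{-1}P=PG_0,\qquad P^\top M^\top M=P^\top\Gamma .$$
*The degrees of $B$ are at most $C$, $\nu(B)=k$, and $\|B\|,\|\Gamma-I\|\le Cw$. The last $n$ rows of $P$ equal $I/\sqrt3$. The last $n\times n$ diagonal blocks of $M$ and $\Gamma$ are $G_0^\top$ and $I$.*

**Proof.** Put $M_0=G_0^{-1}$. The symmetric matrix $M_0^\top M_0-I$ has entries $O(w)$, which vanish when $|i-j|>2$.

Partition $\{1,\dots,n\}$ into intervals in two ways: by cutting after the multiples of $4$, and by cutting after the integers congruent to $2$ modulo $4$. Any two indices at distance at most $2$ share an interval in one of these partitions. Hence
$$M_0^\top M_0-I=F_1+F_2,$$
where each $F_l$ is symmetric, has norm $O(w)$, and is block diagonal with blocks of size at most $4$.

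Diagonalize block by block, writing $2F_l=O_l^\top\Lambda_lO_l$ with $O_l$ orthogonal. Put
$$Q=\frac1{\sqrt2}\begin{pmatrix}O_1\\O_2\end{pmatrix},\qquad\Lambda=I_{2n}+3(\Lambda_1\oplus\Lambda_2).$$
Then $Q^\top Q=I$ and $Q^\top\Lambda Q=3M_0^\top M_0-2I$. Therefore
$$G_0^\top Q^\top\Lambda Q=3M_0-2G_0^\top. \tag{11}$$

Let $L$ be the $2n\times2n$ matrix with $1$ on the diagonal, $-w$ on the first superdiagonal and zeros elsewhere. Define
$$M=\begin{pmatrix}M_0&0&0\\ QM_0-LQ&L&0\\ G_0^\top-2M_0+Q^\top LQ&\;G_0^\top Q^\top\Lambda-Q^\top L\;&G_0^\top\end{pmatrix},$$
$$P=\frac1{\sqrt3}\begin{pmatrix}I\\Q\\I\end{pmatrix},\qquad\Gamma=I\oplus\Lambda\oplus I .$$

*The identities.* Block multiplication gives
$$MP=PM_0,\qquad P^\top M=G_0^\top P^\top\Gamma .$$
Only the third block row of the first identity uses (11). It follows that $P^\top M^\top M=M_0^\top P^\top M=P^\top\Gamma$.

*The graph.* The matrix $B=I-M$ is block triangular with strictly triangular diagonal blocks, so it is acyclic. Every factor in the formula for $M$ has boundedly many nonzero entries in each row and column, so the degrees are bounded. The matrices $M_0,G_0,L,\Lambda$ are all $I+O(w)$ in norm, and replacing them by $I$ turns $M$ into $I$. This proves the norm bounds.

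*The Jordan blocks.* Let $\mathcal V$ be the range of $P$, and let $\mathcal W$ be the span of the last $n$ coordinate vectors. Both are invariant under $B$, which acts on them as $I-M_0$ and $I-G_0^\top$ respectively. Each of these has two nilpotent Jordan blocks of size $k$. Thus $\ker B\cap\operatorname{range}B^{k-1}$ has dimension at least two, and $\nu(B)\ge k$.

On the quotient by $\mathcal V\oplus\mathcal W$, the map $B$ acts as $I-L$, which has a single Jordan block. Hence, for some $u$, the whole space is spanned by $\mathcal V$, $\mathcal W$ and the vectors $u,Bu,B^2u,\dots$. Since $B^k$ vanishes on $\mathcal V\oplus\mathcal W$, its range is spanned by the single chain $B^ku,B^{k+1}u,\dots$. This range meets $\ker B$ in at most a line. So at most one block is larger than $k$, and $\nu(B)=k$. ∎

#### 7.3.3 The competing network

Take $\theta=12\varepsilon$, and define
$$X=PX_0P^\top,\qquad B'=B+X\Gamma .$$
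Since $X$ is skew-symmetric and $\Gamma$ is diagonal, $B'$ has zero diagonal. For $w_0$ small enough we have $\|\Gamma\|\le2$, and (i) follows from (10).

Let $a=3n+1$ and $b=3n+k+1$. These nodes lie in different summands of the last diagonal block $I-G_0^\top$ of $B$, so $B_{ab}=B_{ba}=0$. Also $B'_{ba}=-B'_{ab}=Y_{11}/3\ge\varepsilon$. This proves (ii).

For (iii), put $\Theta=M^\top M=(GG^\top)^{-1}$. Lemma 7 gives $X\Gamma=X\Theta$. Since $M=G^\top\Theta$,
$$I-B'=(G^\top-X)\Theta=(G+X)^\top\Theta .$$
Multiplying on the left by $G+X$ and on the right by $G'$ gives
$$G+X=G'+\mathcal R(G,X)\,\Theta\,G' .$$
By (6) and (10), $\|\mathcal R(G,X)\|_F=\sqrt2\,\tau^2$. Hence $\|G'-(G+X)\|_F\le C\tau^2$.

Passing from $G$ to $G+X$ changes $K_f$ and $E$ by $\mathcal R(G,X)$. Passing on to $G'$ changes them by at most $C\tau^2$ in Frobenius norm, because all spectral norms involved are bounded. Therefore
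$$\delta(B,B')\le C\tau^2=Cw^2\Big(\frac{12\varepsilon}{kw}\Big)^{2k}.\qquad∎$$

### 7.4 Proof of Theorem 3

Write $\delta=\delta(B,B')$ and $D=G'-G$. Since $H=GB$ and $G$ is invertible and commutes with $B$, the matrices $H$ and $B$ have the same Jordan block sizes. Define
$$U(\zeta)=(I-\zeta H)^{-1}(I-\zeta H')=\sum_{j=0}^hU_j\zeta^j,$$
where $U_0=I$ and $U_j=-H^{j-1}D$ for $j\ge1$. Then
$$U(\zeta)U(\zeta)^\top=I+(I-\zeta H)^{-1}\big[\zeta^2(E'-E)-\zeta(D+D^\top)\big](I-\zeta H)^{-\top}. \tag{12}$$
By (2), $\|D+D^\top\|\le\delta$.

**Part (a).** We may assume $\varepsilon:=\|B'-B\|\in(0,1]$. Put $R=7h/\varepsilon$, and suppose that $\delta\le R^{-2h}$.

On $[-R,R]$ we have $\|(I-\zeta H)^{-1}\|\le2R^{h-1}$, and the bracket in (12) has norm at most $2R^2\delta$. Hence $\|U(\zeta)\|^2\le9$ there. By (4), $\|D\|\le3h/R=3\varepsilon/7$. Then (3) gives $\varepsilon\le27\varepsilon/28$, a contradiction.

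**Part (b).** Write $\nu=\nu(B)$. At most one Jordan block is larger than $\nu$, so
$$\ell=\ker H\cap\operatorname{range}H^\nu$$
has dimension at most one. A skew-symmetric matrix has even rank, so it vanishes if its range lies in $\ell$.

Suppose the claim fails. Then there is a sequence of matrices $B'\ne B$ along which $\delta=o(\|D\|^m)$. As $D$ is bounded, $\delta\to0$, and part (a) gives $D\to0$. Put
$$\rho=\max_{j\ge1}\|U_j\|^{1/\min(j,m)}.$$
Then $\rho\to0$ and $\rho\ge\|D\|$, so $\delta=o(\rho^m)$. Along a subsequence, $U_j/\rho^{\min(j,m)}\to V_j$ for every $j\ge0$. We have $V_0=I$, $V_j=0$ for $j>h$, and $V_j\ne0$ for some $j\ge1$.

The relation $HU_j=U_{j+1}$ gives
$$HV_j=0\quad(1\le j<m),\qquad HV_j=V_{j+1}\quad(j\ge m). \tag{13}$$
For $j>\nu$, the range of $V_j$ lies in that of $H^\nu$.

Comparing coefficients in (12) gives $\sum_{i+j=l}U_iU_j^\top=O(\delta)$ for $l\ge1$. Dividing by $\rho^{\min(l,m)}$ and taking limits, we obtain
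$$\sum_{i+j=l}V_iV_j^\top=0\quad(1\le l\le m),\qquad V_l+V_l^\top=0\quad(l>m). \tag{14}$$
The second formula uses that $\min(i,m)+\min(j,m)>m$ whenever $i,j\ge1$ and $i+j>m$.

Let $l$ be the largest index with $V_l\ne0$. If $l>m$, then $V_l$ is skew-symmetric by (14) and has range in $\ell$ by (13), which is impossible. So $V_j=0$ for $j>m$. By (13), $HV_j=0$ for all $j\ge1$. Hence $V_j$ has range in $\ell$ for all $j>\nu$.

Now take a real vector $u\perp\ell$. The polynomial $p(\zeta)=\sum_j\zeta^jV_j^\top u$ has degree at most $\nu$. Thus $p(\zeta)^\top p(\zeta)$ has degree at most $2\nu\le m$, and (14) shows that it is constant. The leading coefficient of $p^\top p$ is the squared norm of that of $p$, so $p$ is constant too. It follows that every $V_j$ with $j\ge1$ has range in $\ell$.

The first nonzero matrix among $V_1,V_2,\dots$ is skew-symmetric by (14). Its range lies in $\ell$, so it is zero, a contradiction.

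**Part (c).** We may assume that $N\sqrt\delta$ is below a small absolute constant, since otherwise the claim follows from $\|B'-B\|\le1$. Order the nodes so that $G'$ is unit lower triangular.

Let $\mathcal I=\{1,\dots,j\}$. Then $\det(K_f')_{\mathcal I\mathcal I}=1$. Also $\det G_{\mathcal I\mathcal I}=1$, because $G$ is unit triangular in some order. Using $K_f\preceq(1+3\delta)K_f'$ and putting $Z=G_{\mathcal I\mathcal I}^{-1}G_{\mathcal I\mathcal I^c}$, we obtain
$$1+\|Z\|_F^2\le\det(I+ZZ^\top)=\det(K_f)_{\mathcal I\mathcal I}\le(1+3\delta)^N\le1+6N\delta .$$
Hence $\|G_{\mathcal I\mathcal I^c}\|_F^2\le24N\delta$. Summing over $j$ shows that the strictly upper part $G_+$ of $G$ satisfies $\|G_+\|_F\le5N\sqrt\delta$.

The matrix $V=(I-B')(G-G_+)$ is unit lower triangular. It satisfies $VV^\top=I+\Delta$, with $\|\Delta\|_F\le CN\sqrt\delta\le1/2$. In the identity
$$V^\top-V^{-1}=V^{-1}\Delta,$$
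the strictly upper part of the left side is $(V-I)^\top$, and $\|V^{-1}\|\le2$. So $\|V-I\|_F\le CN\sqrt\delta$. Finally $G-G'=G_++G'(V-I)$, and (3) gives $\|B'-B\|\le CN\sqrt\delta$. ∎

### 7.5 Proof of Corollary 4

Take $\varepsilon_0=w_0/1200$. For the lower bound in (a), apply Theorem 2 with $w=w_0$ and $k=\lfloor N/8\rfloor\ge N/16$. Add isolated nodes to reach $N$, which leaves $\delta$ unchanged. Every acyclic matrix vanishes in one of the positions $(a,b)$ and $(b,a)$, so $B'$ is at distance at least $\varepsilon$ from $\mathcal A_N$. Lemma 1(a) now gives the bound. The same argument with $k$ and $w$ fixed gives the lower bound in (c), since $B$ does not depend on $\varepsilon$.

The upper bounds in (a), (b) and (c) follow from Lemma 1(b) together with parts (a), (c) and (b) of Theorem 3, respectively. For (a) we use $h\le N$. ∎

### 7.6 Proof of Theorem 5

In this proof constants may depend on $B$. The upper bound follows from Lemma 1(b) and Theorem 3(b), neither of which restricts the diagonal of $B'$. If $\nu(B)=0$, the lower bound follows from Lemma 1(a) with $B'=B+\varepsilon I$.

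Let $k=\nu(B)\ge1$. Choose an invariant subspace on which $H$ has exactly two Jordan blocks, both of size $k$. Let the columns of $P$ be an orthonormal basis of it, and write $H_0=P^\top HP=Z(S\oplus S)Z^{-1}$ with $Z$ real. Let $F$ be the $k\times k$ reversal matrix, so that $SF=FS^\top$. Then
$$X_0=Z\begin{pmatrix}0&F\\-F&0\end{pmatrix}Z^\top$$
is invertible and skew-symmetric, and $H_0X_0=X_0H_0^\top$.

For small $\tau>0$, put $G_1=G+\tau PX_0P^\top$. The linear term of the residual vanishes. By (6), replacing $G$ by $G_1$ changes $K_f$ and $E$ by $O(\tau^2)$.

*Step 1: a non-real eigenvalue.* Let $z_1,\dots,z_{2k}$ be the eigenvalues of $H_0+\tau X_0$. Since $\|(zI-H_0)^{-1}\|\le C|z|^{-k}$ for $0<|z|\le1$, they satisfy $|z_j|\le C\tau^{1/k}$.

The matrix $\Phi(z)=X_0^{-1}(H_0-zI)$ is skew-symmetric, and
$$H_0+\tau X_0-zI=X_0\big(\Phi(z)+\tau I\big).$$
For real $x$, all singular values of $\Phi(x)+\tau I$ are at least $\tau$, so no $z_j$ is real. For $x$ near zero, $2k-2$ of these singular values are at least $c$, because $\Phi(0)$ has rank $2k-2$. Taking $x=\operatorname{Re}z_1$ and $\beta=\operatorname{Im}z_1$, we get
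$$c\tau^2\le\prod_j|z_j-x|\le\beta^2\,(C\tau^{1/k})^{2k-2}.$$
Hence $|\beta|\ge c\tau^{1/k}$.

*Step 2: reversing a rotation.* Let $u$ be an eigenvector for $z_1$. Multiplying $(\Phi(z_1)+\tau I)u=0$ by $u^\top$ gives $u^\top u=0$. The real and imaginary parts of $u$ are therefore orthogonal and of equal length. After normalization, their images under $P$ form a matrix $P_1$ with orthonormal columns, and
$$G_1P_1=P_1\Psi,\qquad\Psi=\begin{pmatrix}1+x&\beta\\-\beta&1+x\end{pmatrix}.$$
Put $G_2=G_1+P_1(\Psi^\top-\Psi)P_1^\top$. Since $\Psi^\top\Psi=\Psi\Psi^\top$, (6) shows that $G_2$ gives the same $K_f$ and $E$ as $G_1$.

As $\|G_2-G_1\|=2|\beta|$, one of the two matrices is at distance at least $c\tau^{1/k}$ from $G$. Call it $G'$, and put $B'=I-G'^{-1}$. Then $B'\to B$ as $\tau\to0$, so $\|B'\|\le1/2$ for small $\tau$. Take $\tau=(C\varepsilon)^k$ with $C$ large enough. By (3), $\|B'-B\|\ge\varepsilon$, while $\delta(B,B')=O(\varepsilon^{2k})$. Lemma 1(a) completes the proof. ∎
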